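\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diver}{\operatorname{div}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}

\title{Weak solutions and sharp error estimates for a finite difference scheme
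for time-fractional Mean Field Games with power Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the L1 finite difference scheme of Camilli, Duisembay and Tang for a
Mean Field Games system on the torus, with Caputo derivatives of order
$\alpha\in(0,1)$ and Hamiltonian $|Du|^\beta$. Convergence was known, without a
rate, for regularizing monotone couplings, provided that the solution is $C^2$ up
to the initial and final times. We remove this hypothesis. For every $\beta>1$,
bounded initial density, continuous final cost and nondecreasing local coupling of
arbitrary growth, the scheme converges along subsequences to weak solutions. For
$\beta>2$ the Hamilton-Jacobi-Bellman equation is understood as an inequality
together with an energy identity. The weak solution is unique if the coupling is
strictly monotone and the initial density is positive almost everywhere. For
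$\beta\ge2$, monotone Lipschitz couplings and regular data, the maximum norm error
of $(u,Du,m)$ at time $t$ is
$O(h+\tau(t+\tau)^{\alpha-1}+\tau(T-t+\tau)^{\alpha-1})$ whenever these functions
are bounded. We prove that they are bounded if the coupling is regularizing or the
horizon is short. The orders $h$, $\tau$ at interior times and $\tau^\alpha$ at
the end points are attained.
\end{abstract}
\begin{description}
\item[AMS subject classification:] 65M06, 65M15, 35R11, 49N80.
\item[Keywords:] Mean Field Games, Caputo derivative, L1 scheme, local coupling,
weak solutions, error estimates.
\end{description}

\section{Introduction}
This paper concerns the convergence of finite difference approximations of
\begin{equation}\label{eq:mfg}
\begin{cases}
\partial_{[t,T)}^\alpha u-\Delta u+H(Du)=f[m]&\text{in }Q=\T^d\times(0,T),\\[3pt]
\partial_{(0,t]}^\alpha m-\Delta m-\diver(mH'(Du))=0&\text{in }Q,\\[3pt]
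u(\cdot,T)=u_T,\quad m(\cdot,0)=m_0.
\end{cases}
\end{equation}
Here $\T^d$ is the unit torus, $d\ge1$, $m_0$ is a probability density, and
$H(\xi)=|\xi|^\beta$ with $\beta>1$ and gradient $H'$. For $\alpha\in(0,1)$ and
$k(t)=t^{-\alpha}/\Gamma(1-\alpha)$, the Caputo derivatives are
\[
\partial_{(0,t]}^\alpha m=\int_0^tk(t-s)\,\partial_sm\,ds,\qquad
\partial_{[t,T)}^\alpha u=-\int_t^Tk(s-t)\,\partial_su\,ds .
\]
The coupling has a local and a nonlocal part,
\[
f[m](x)=\ell(m(x))+F[m](x).
\]
Hamiltonians $|\xi|^\beta+c(x)$ are included, since $c$ can be moved into $F$.

Tang \cite{q} obtained \eqref{eq:mfg} from the optimal control of a subdiffusive
Fokker-Planck equation; related models are studied in \cite{cdm,tc}. Camilli,
Duisembay and Tang \cite{cdt} discretized it by joining the L1 formula to the
upwind scheme of \cite{acd,acc}. Their main result \cite[Theorem 4.2]{cdt} concerns
$d=2$, $\beta\ge2$, $m_0\ge\delta>0$, $\ell=0$ and a strictly monotone regularizing
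$F$. It states that, if \eqref{eq:mfg} has a unique solution in
$C^2(\overline Q)\times C^2(\overline Q)$, then the scheme converges in
$L^\beta(0,T;W^{1,\beta})\times(C([0,T];L^2)\cap L^2(0,T;H^1))$. No rate is given,
and the treatment of weak solutions is proposed as an open problem in the remark
after that theorem.

The smoothness hypothesis is restrictive. If $u\in C^2(\overline Q)$, its backward
Caputo derivative vanishes at $t=T$, so that $-\Delta u_T+H(Du_T)=f[m(T)]$. For a
bounded coupling this excludes all final costs with $\|\Delta u_T-H(Du_T)\|_\infty$
large, however smooth they are.

More is known when $\alpha=1$, which is the system of Lasry and Lions \cite{ll}.
Weak solutions for local couplings were studied by Porretta \cite{p} and by
Cardaliaguet, Graber, Porretta and Tonon \cite{cgpt}. Achdou and Porretta \cite{ap}
proved that the finite difference scheme converges to weak solutions, for a class
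of Hamiltonians which contains $|\xi|^\beta$ when $\beta\le2$. Bonnans, Liu and
Pfeiffer \cite{blp} obtained an order below one for a theta-scheme, and Berry
\cite{b} proved error estimates for semidiscrete finite elements. Smears and Wells
\cite{sw} showed that error and residual are equivalent in energy norms.

For a linear subdiffusion equation, the L1 error $\tau t^{\alpha-1}$ is due to Jin,
Lazarov and Zhou \cite{jlz}. Quasilinear equations are treated in \cite{kk}, and
control problems with a linear state equation in \cite{jliz}. For the system
\eqref{eq:mfg} we know of no error estimate, and of no convergence result for
local couplings.

We prove three results, in any dimension and with no relation between the space
step $h$ and the time step $\tau$.
\begin{itemize}
\item Let $\beta>1$, $m_0$ be bounded, $u_T$ continuous, $F$ bounded and continuous,
and $\ell$ continuous and nondecreasing, with no growth condition. Then the scheme
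converges along subsequences to weak solutions (Theorem \ref{thm:weak}). The first
equation holds in the sense of distributions if $\beta\le2$, and in a relaxed sense
modeled on \cite{cgpt} if $\beta>2$. If the coupling is strictly monotone and
$m_0>0$ a.e., both $u$ and $m$ are unique and the whole family converges.
\item Let in addition $F$ and its discretization be monotone, $u_T\in C^1$ and $m_0$
continuous. If there is a solution with $u$, $Du$, $m$ bounded, the scheme
approximates these three functions uniformly (Theorem \ref{thm:unif}). This contains
the theorem of \cite{cdt}. Such a solution exists if $\ell=0$ and $F[m]$ is
uniformly Lipschitz in $x$, or if $T$ is small.
\item If moreover $\beta\ge2$, the coupling is Lipschitz and discretized to first
order, $u_T\in W^{3,\infty}$ and $m_0\in W^{2,\infty}$, then the error at time $t$ is
$O(h+\tau(t+\tau)^{\alpha-1}+\tau(T-t+\tau)^{\alpha-1})$ (Theorem \ref{thm:rate}).
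\end{itemize}

The proofs rest on a subordination formula for the discrete Green operator, which
shows that it converges in operator norm on every $L^p(Q)$. Subordination is
classical for the continuous equation \cite{ms}; for a discrete-time version see
\cite{aad}. The uniqueness of $u$ for weak solutions comes from the memory: $m_0$
acts as a source at all times. For the error estimate we prove an inequality of
Gronwall type for the forward-backward system, which also gives the required
regularity of the solution.

Section \ref{sec:scheme} describes the scheme and its Green operator. Section
\ref{sec:wp} deals with uniqueness and stability, and Section \ref{sec:conv} with
convergence. The examples in Section \ref{sec:ex} show that the orders are attained.
Two linear estimates are proved in the Appendix.

\section{The numerical scheme}\label{sec:scheme}
Let $h=1/N_h$, $\tau=T/N$, $\s=(h,\tau)$, $t_n=n\tau$ and $I_n=(t_n,t_{n+1})$. A grid
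function is identified with a function which is constant on the cubes of side $h$
centered at the nodes. We denote by $P_h$ and $P_\tau$ the averaging over these cubes
and over the intervals $I_n$, and set $P_\s=P_hP_\tau$. The norm of $L^p(\T^d)$ is
$\|\cdot\|_p$. The integral of a product is $(\cdot,\cdot)_2$ over $\T^d$ and
$\la\cdot,\cdot\ra$ over $Q$. The set of probability densities is $\cK$, and
$\cK_h=P_h\cK$. The constants $c,C>0$ do not depend on $\s$.

For any function $v$ on $\T^d$ and $q\in\R^{2d}$, let
\[
\nabla_hv(x)=\Big(\frac{v(x)-v(x+he)}{h}\Big)_{e\in\{\pm e_1,\dots,\pm e_d\}},\qquad
\Delta_h=-\tfrac12\nabla_h^*\nabla_h,\qquad g(q)=|q^+|^\beta,
\]
where $q^+$ is taken componentwise. Then $\Delta_h$ is the usual discrete Laplacian
and $g$ is the numerical Hamiltonian of \cite[Section 4]{cdt}. The index $0$ refers
to continuous objects: $\nabla_0v=(-e\cdot Dv)_e$, $\Delta_0=\Delta$, $P_0=I$. Note that
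\[
g(\nabla_0u)=H(Du),\qquad g_q(\nabla_0u)\cdot\nabla_0\varphi=H'(Du)\cdot D\varphi .
\]
The discrete coupling is $f_h[M]=\ell(M)+F_h[M]$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $\ell:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing.
\item[(A2)] $F:\cK\to C(\T^d)$ is bounded, and continuous for the $L^1$ norm. The maps
$F_h$ from $\cK_h$ to grid functions are continuous, and
$\eps_h:=\sup_{M\in\cK_h}\|F_h[M]-F[M]\|_\infty\to0$.
\item[(A3)] $u_T\in C(\T^d)$ and $m_0\in\cK\cap L^\infty(\T^d)$.
\end{itemize}
The next two conditions are used only where stated.
\begin{itemize}
\item[(M)] $(F_h[M]-F_h[M'],M-M')_2\ge0$ for all $h$ and $M,M'\in\cK_h$.
\item[(L)] $\ell$ is locally Lipschitz on $[0,\infty)$, $\eps_h\le Ch$, and for $m,m'\in\cK$
\[
\|DF[m]\|_\infty\le C,\qquad \|F[m]-F[m']\|_\infty\le C\|m-m'\|_2 .
\]
\end{itemize}
Letting $h\to0$ in (M) shows that $F$ is monotone too. The hypotheses (F1)--(F4) of
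\cite{cdt} imply (A2) and (M).

With $a_j=\tau^{-1}\int_{I_j}k$, the L1 formulas are
\[
D^\alpha_\tau M^{n+1}=\sum_{j=0}^{n}a_j(M^{n+1-j}-M^{n-j}),\qquad
\bar D^\alpha_\tau U^n=\sum_{j=0}^{N-1-n}a_j(U^{n+j}-U^{n+j+1}).
\]
The scheme of \cite{cdt} reads, for $0\le n<N$,
\begin{equation}\label{eq:scheme}
\begin{cases}
\bar D^\alpha_\tau U^n-\Delta_hU^n+g(\nabla_hU^n)=f_h[M^{n+1}],\\[3pt]
D^\alpha_\tau M^{n+1}-\Delta_hM^{n+1}+\nabla_h^*\big(M^{n+1}g_q(\nabla_hU^n)\big)=0,
\end{cases}
\end{equation}
with $U^N=u_T$ at the nodes and $M^0=P_hm_0$.

We shall also use the problems \emph{truncated at level $R$}. In these, $\ell$ is
replaced by $\ell(\min(\cdot,R))$, and the power $s^\beta$ in $g$ and $H$ is replaced
for $s\ge R$ by its tangent line at $R$. The following facts are essentially those of
\cite{acd,cdt}.

\begin{proposition}\label{prop:ex}
For all $h,\tau>0$, the scheme, truncated or not, has a solution with $M^n\in\cK_h$.
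Each equation is uniquely solvable when the other unknown is given, and the first one
satisfies the comparison principle.
\end{proposition}
\begin{proof}
The function $g$ is $C^1$ and nondecreasing in each variable. The claims on the first
equation are then \cite[Lemma 1]{acd} and \cite[Proposition 2.3]{cdt}, whose proofs
do not depend on $d$. By comparison, $U$ depends continuously on $M$. The matrix
acting on $M^{n+1}$ is the transpose of $a_0-\Delta_h+g_q\cdot\nabla_h$, which has
nonpositive off-diagonal entries and row sums $a_0>0$. It therefore has a nonnegative
inverse. Since $a_j$ decreases, induction gives $M^{n+1}\in\cK_h$. Brouwer's theorem
now applies to the map $M\mapsto U\mapsto M$.
\end{proof}

From now on, $U$ and $M$ denote the step functions equal to $U^n$ and $M^{n+1}$ on
$I_n$. Let $\nu_\tau=\sum_{j\ge1}(a_{j-1}-a_j)\delta_{t_j}$ and $\nu_0=-k'(s)\,ds$.
Extending functions by zero outside $(0,T)$, we define for $\tau\ge0$
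\[
\partial_\tau v(t)=\int_0^\infty\big(v(t)-v(t-s)\big)\nu_\tau(ds),\qquad
\partial^*_\tau v(t)=\int_0^\infty\big(v(t)-v(t+s)\big)\nu_\tau(ds).
\]
These operators are adjoint. Set $k_\tau=P_\tau k$, $\bar k_\tau(t)=k_\tau(T-t)$ and
$\bar k(t)=k(T-t)$. Then $\partial_\tau1=k_\tau$ and $\partial_\tau^*1=\bar k_\tau$.
Summation by parts turns \eqref{eq:scheme} into
\begin{equation}\label{eq:step}
\begin{cases}
\partial^*_\tau U-\Delta_hU+g(\nabla_hU)=f_h[M]+\bar k_\tau U^N,\\[3pt]
\partial_\tau M-\Delta_hM+\nabla_h^*\big(Mg_q(\nabla_hU)\big)=k_\tau M^0
\end{cases}\qquad\text{a.e. in }Q.
\end{equation}
For $\s=0$ this is \eqref{eq:mfg}. If $\varphi$ is smooth and vanishes near $t=0$, then
$\partial_\tau\varphi=k_\tau*\partial_t\varphi\to\partial_0\varphi$ uniformly, because
$k_\tau\to k$ in $L^1$. Since $\nu_\tau\ge0$, every convex $C^1$ function $\Lambda$ of
one or several variables with $\Lambda(0)=0$ satisfies
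\begin{equation}\label{eq:convex}
\partial_\tau^*\Lambda(v)\le D\Lambda(v)\cdot\partial_\tau^*v .
\end{equation}
Also $2v\,\partial_\tau v-\partial_\tau(v^2)=\int(v(t)-v(t-s))^2\nu_\tau(ds)\ge k_\tau v^2$.
Integrating these inequalities we get, for $\tau>0$, bounded $v$, and continuous
nondecreasing $\chi$ with $\chi(0)=0$,
\begin{equation}\label{eq:pos}
\la\partial_\tau^*v,\chi(v)\ra\ge0,\qquad
\la\partial_\tau v,v\ra\ge\tfrac12\la k_\tau,v^2\ra .
\end{equation}

We now introduce the Green operator. For $r>0$, let $\gamma^\tau_r$ be the probability
measure on $[0,\infty)$ with Laplace transform $e^{-r\psi_\tau(z)}$, where
$\psi_\tau(z)=\int(1-e^{-sz})\nu_\tau(ds)$. For $\tau>0$ it is a compound Poisson law
on $\{t_n\}_{n\ge0}$. For $\tau=0$ it is the one-sided stable law, since
$\psi_0(z)=z^\alpha$. Convolution with $\gamma_r^\tau$ is the semigroup
$e^{-r\partial_\tau}$. For $h,\tau\ge0$ we set
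\[
S_\s(r)=e^{-r\partial_\tau}e^{r\Delta_h}P_\s,\qquad
\cG_\s=\int_0^\infty S_\s(r)\,dr,\qquad \cJ_\s=\nabla_h\cG_\s^* .
\]
The factors commute, so $\cG_\s=(\partial_\tau-\Delta_h)^{-1}P_\s$. This operator
preserves positivity, and $\cG_\s k_\tau=1$. Let
$\Theta^\tau_r(t)=\gamma^\tau_r((-\infty,t])$.

\begin{lemma}\label{le:time}
The following hold with constants depending only on $\alpha$.
\begin{itemize}
\item[(i)] If $0\le\operatorname{Re}z\le1/\tau$ and $|\operatorname{Im}z|\le\pi/\tau$,
then $\operatorname{Re}\psi_\tau(z)\ge c|z|^\alpha$ and
$|\psi_\tau(z)-z^\alpha|\le C\tau^{2-\alpha}|z|^2$.
\item[(ii)] For $t>0$ and $\tau\ge0$, $\Theta_r^\tau(t)\le Ce^{-cr(t+\tau)^{-\alpha}}$.
The density of $\gamma^0_r$ is at most $Ct^{-1}e^{-crt^{-\alpha}}$.
\item[(iii)] If $\tau>0$, $t,t'\in\R$, $|t-t'|\le2\tau$ and $\theta=|t|+\tau$, then
$|\Theta^\tau_r(t')-\Theta^0_r(t)|\le C\tau\theta^{-1}e^{-cr\theta^{-\alpha}}$.
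\end{itemize}
\end{lemma}
The proof is given in the Appendix. For functions of time we write
\[
\cI y(t)=\int_0^T|t-s|^{\alpha/4-1}y(s)\,ds .
\]
The operator $\cG_\s^*$ is the time reversal of $\cG_\s$, and $\nabla_h^*$ is a sum of
components of $\nabla_h$. Hence all statements on $\cG_\s$ and $\nabla_h\cG_\s$ carry
over to $\cG_\s^*$, $\cJ_\s$ and $\cJ_\s^*$.

\begin{lemma}\label{le:green}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(i)] If $0\le1/p-1/\bar p\le1/(2d)$, then
\[
\|\cG_\s\phi(t)\|_{\bar p}+\|\nabla_h\cG_\s\phi(t)\|_{\bar p}\le C\,(\cI\|\phi\|_p)(t).
\]
\item[(ii)] For each $R$ there are $C,\tau_0>0$ such that, if $\tau\le\tau_0$ and
$b:Q\to\R^{2d}$ satisfies $|b|\le R$, then for all $\mu,q$ in $L^p(Q)$
\[
\|\mu\|_{L^p(Q)}\le C\|\mu+\cJ_\s^*(\mu b)\|_{L^p(Q)},\qquad
\|q\|_{L^p(Q)}\le C\|q+\cJ_\s(b\cdot q)\|_{L^p(Q)} .
\]
\item[(iii)] As $\s\to0$, $\cG_\s\to\cG_0$ and $\nabla_h\cG_\s\to\nabla_0\cG_0$ in the
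operator norm of $L^p(Q)$. The limits are compact and map $L^\infty(Q)$ into
$C(\overline Q)$.
\item[(iv)] If $v_h\to v\in C(\T^d)$ uniformly, then $\cG_\s(k_\tau v_h)\to\cG_0(kv)$
uniformly. The limit is continuous and bounded by $\|v\|_\infty$.
\end{itemize}
The constants in (i) and (ii) are also valid for all horizons shorter than $T$.
\end{lemma}
\begin{proof}
The kernel of $e^{r\Delta_h}P_h$ is
$\sum_\xi e^{-r\lambda_h(\xi)}e^{2\pi i\xi\cdot(x_h-y_h)}$. Here $x_h,y_h$ are the nodes
nearest to $x,y$, the integer vector $\xi$ ranges over $[-N_h/2,N_h/2)^d$, and
$\lambda_h(\xi)=4h^{-2}\sum_j\sin^2(\pi h\xi_j)\ge16|\xi|^2$. This Markov kernel is thus
bounded by $C(1+r^{-d/2})$.

In each direction $e$, the operator $e^{r\Delta_h}$ has as a factor the average of the
shifts by $nhe$ with Poisson weights $\pi_n$ of mean $\lambda=r/h^2$. We have
$\sum_n|\pi_n-\pi_{n-1}|=\sum_n\pi_n|1-n/\lambda|\le\lambda^{-1/2}$. Therefore
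\begin{equation}\label{eq:grad}
\|\nabla_he^{r\Delta_h}v\|_p\le Cr^{-1/2}\|v\|_p .
\end{equation}
Both bounds are classical for $h=0$.

(i) By interpolation and the semigroup property, $e^{r\Delta_h}P_h$ and
$\nabla_he^{r\Delta_h}P_h$ map $L^p$ to $L^{\bar p}$ with norm at most $C(1+r^{-3/4})$.
Lemma \ref{le:time}(iii) gives
$\gamma_r^\tau(\{t_j\})\le C\tau t_{j+1}^{-1}e^{-crt_{j+1}^{-\alpha}}$. The integral in
$r$ of the product of these bounds is at most $C\tau t_{j+1}^{\alpha/4-1}$. The claim
follows because $|t-s|\le t_{j+1}$ for $t\in I_n$, $s\in I_{n-j}$. For $\tau=0$ we use
Lemma \ref{le:time}(ii) instead.

(ii) Let $\lambda\tau\le1$. For the norm $\|e^{-\lambda t}\cdot\|_{L^p(Q)}$, the operator
$e^{-r\partial_\tau}P_\tau$ is bounded by $e^{1-r\psi_\tau(\lambda)}$. By \eqref{eq:grad}
and Lemma \ref{le:time}(i), $\cJ_\s^*$ is bounded by $C\lambda^{-\alpha/2}$. We choose
$\lambda$ with $CR\lambda^{-\alpha/2}\le1/2$. The second inequality is symmetric.

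(iii) For $t\in I_n$ and $s\in I_j$, the kernel of $e^{-r\partial_\tau}P_\tau$ is
\[
\frac1{2\pi}\int_{-\pi/\tau}^{\pi/\tau}e^{iy(t_n-t_j)-r\psi_\tau(iy)}dy .
\]
Fix $r>0$. By Lemma \ref{le:time}(i) and dominated convergence in $y$ and $\xi$, the
kernels of $S_\s(r)$ and $\nabla_hS_\s(r)$ converge uniformly to those of $S_0(r)$ and
$\nabla_0S_0(r)$. The limit kernels are continuous, so they define compact operators
with values in $C(\overline Q)$. All the operator norms are at most
$C(1+r^{-1/2})e^{-cr}$, by Lemma \ref{le:time}(ii) and \eqref{eq:grad}. We conclude by
dominated convergence in $r$.

(iv) The maps $v\mapsto\cG_\s(k_\tau v)$ do not increase the maximum norm. It is thus
enough to take $v_h=v$ smooth. Then $\cG_\s(k_\tau v)=P_hv+\cG_\s\Delta_hv$, and (iii)
applies.
\end{proof}

With $q=\nabla_hU$, the system \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:mild}
\begin{aligned}
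q&=\cG_\s^*(\bar k_\tau\nabla_hU^N)+\cJ_\s\big(f_h[M]-g(q)\big),\\
M&=\cG_\s(k_\tau M^0)-\cJ_\s^*\big(Mg_q(q)\big),\\
U&=\cG_\s^*\big(\bar k_\tau U^N+f_h[M]-g(q)\big).
\end{aligned}
\end{equation}
The error will be measured by
\[
\cE_\s(t)=h+\tau\,\omega_\tau(t),\qquad
\omega_\tau(t)=(t+\tau)^{\alpha-1}+(T-t+\tau)^{\alpha-1}.
\]

\begin{lemma}\label{le:lin}
We have $\cI\omega_\tau\le C\omega_\tau$ for $0\le\tau\le T$. Let
$\phi\in C(\overline Q)$ be locally Lipschitz in $Q$, with $|\phi|+|D\phi|\le C$ and
$|\partial_t\phi|\le C\omega_0(t)$. Let $v\in W^{2,\infty}(\T^d)$ and
$\|v_h-v\|_\infty\le Ch$. Then each of the functions
\[
(\cG_\s-\cG_0)\phi,\qquad(\nabla_h\cG_\s-\nabla_0\cG_0)\phi,\qquad
\cG_\s(k_\tau v_h)-\cG_0(kv)
\]
is bounded in absolute value by $C\cE_\s(t)$.
\end{lemma}
This lemma is also proved in the Appendix.

\section{Well posedness}\label{sec:wp}
In this section we define solutions of \eqref{eq:mfg} and study their uniqueness and
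stability. Existence will follow from the convergence of the scheme.

\begin{definition}\label{def:weak}
Let $u$ be bounded below, $m(t)\in\cK$ for a.e. $t$, and
$ku,\ (1+m)|Du|^\beta,\ m\ell(m)\in L^1(Q)$. The pair $(u,m)$ is a \emph{weak solution} if
\begin{align}
\la u,\partial_0\varphi-\Delta\varphi\ra+\la H(Du),\varphi\ra
&\le\la f[m]+\bar ku_T,\varphi\ra,\label{W1}\\
\la m,\partial_0^*\varphi-\Delta\varphi+H'(Du)\cdot D\varphi\ra
&=\la km_0,\varphi\ra,\label{W2}\\
\la m,f[m]+\bar ku_T+(\beta-1)H(Du)\ra&=\la km_0,u\ra.\label{W3}
\end{align}
The test functions belong to $C^\infty(\overline Q)$. In \eqref{W1} they are nonnegative
and vanish near $t=0$; in \eqref{W2} they vanish near $t=T$. The pair is a
\emph{bounded solution} if $u,Du,m\in L^\infty(Q)$, \eqref{W2} holds, and \eqref{W1}
holds with equality.
\end{definition}

If $u,Du,m$ are bounded, the two equations are equivalent to \eqref{eq:mild} with
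$\s=0$. Indeed, on each Fourier mode the weak form of $\partial_0v-\Delta v=\phi$ is the
Volterra equation $k*v+\lambda\,(1*v)=1*\phi$. Its unique solution is the convolution of
$\phi$ with the kernel whose Laplace transform is
$(z^\alpha+\lambda)^{-1}=\int_0^\infty e^{-rz^\alpha-r\lambda}dr$.

\subsection{Uniqueness}
We follow the monotonicity argument of \cite{ll}. As in \cite{cgpt,p}, the difficulty
is to test one solution against another.

\begin{lemma}\label{le:cross}
Let $(u_1,m_1)$ and $(u_2,m_2)$ satisfy all the conditions for a weak solution, except
possibly \eqref{W3}. Then $m_2\ell(m_1)\in L^1(Q)$ and
\begin{equation}\label{eq:cross}
\la km_0,u_1\ra\le\la m_2,f[m_1]+\bar ku_T+(\beta-1)H(Du_2)\ra .
\end{equation}
If $m_1=m_2$, then $u_1$ may be replaced by $\Lambda(u_1,u_2)$, where
$\Lambda(a,b)=\log\frac{e^a+e^b}2$.
\end{lemma}
\begin{proof}
Let $\eta_\eps\ge0$ be smooth, of mass one, and supported in
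$\{|y|<\eps,\ \eps<s<2\eps\}$. Put
$v^\eps(x,t)=\iint\eta_\eps(y,s)v(x+y,t+s)\,dy\,ds$, with $v=0$ after time $T$. The
function $\varphi=u_1^\eps$ is smooth and vanishes near $T$. Testing \eqref{W1} with
translates of $\eta_\eps$ and using Jensen's inequality, we get
\begin{equation}\label{eq:sub}
\partial_0^*\varphi-\Delta\varphi+H(D\varphi)\le(f[m_1]+\bar ku_T)^\eps\quad\text{in }Q.
\end{equation}
We insert $\varphi$ in \eqref{W2} for $m_2$. Since
$H'(\xi)\cdot\xi'-H(\xi')\le(\beta-1)H(\xi)$, this gives
\[
\la km_0,\varphi\ra\le\la m_2,(f[m_1]+\bar ku_T)^\eps+(\beta-1)H(Du_2)\ra .
\]
Let $\eps\to0$. Fatou's lemma applies on the left, because $\varphi$ is bounded below
uniformly. On the right, $(F[m_1]+\bar ku_T)^\eps$ converges in $L^1(0,T;C(\T^d))$ and
$\|m_2(t)\|_1=1$. For the local part, (A1) gives $a\ell(b)\le a\ell(a)+b\ell(b)$ for
$a,b\ge0$. Hence
\[
0\le m_2\,\ell(m_1)^\eps\le m_2\ell(m_2)+(m_1\ell(m_1))^\eps .
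\]
The majorant converges in $L^1(Q)$, so $m_2\ell(m_1)^\eps\to m_2\ell(m_1)$ in $L^1(Q)$.
This proves \eqref{eq:cross}.

If $m_1=m_2$, then $u_1^\eps$ and $u_2^\eps$ both satisfy \eqref{eq:sub}. The function
$\Lambda$ is convex, vanishes at the origin, and has positive partial derivatives with
sum one. By \eqref{eq:convex} and the convexity of $\Lambda$ and $H$,
$\varphi=\Lambda(u_1^\eps,u_2^\eps)$ satisfies \eqref{eq:sub} too. The rest of the
argument is unchanged.
\end{proof}

We call $f$ \emph{strictly monotone} if $(F[m]-F[m'],m-m')_2\ge0$ on $\cK$, and either
this inequality is strict for $m\ne m'$ or $\ell$ is strictly increasing.

\begin{theorem}\label{thm:uniq}
If $f$ is strictly monotone and $m_0>0$ a.e., there is at most one weak solution.
\end{theorem}
\begin{proof}
We add \eqref{eq:cross} to the same inequality with the indices exchanged, and subtract
the two identities \eqref{W3}. The result is $\la m_1-m_2,f[m_1]-f[m_2]\ra\le0$, so
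$m_1=m_2$. The second part of Lemma \ref{le:cross} and \eqref{W3} now give
$\la km_0,\Lambda(u_1,u_2)\ra\le\la km_0,u_i\ra$ for $i=1,2$. Thus
\[
\big\la km_0,\ \Lambda(u_1,u_2)-\tfrac12(u_1+u_2)\big\ra\le0 .
\]
The second factor equals $\log\cosh\frac{u_1-u_2}2$, and $km_0>0$ a.e. in $Q$. Hence
$u_1=u_2$.
\end{proof}

\begin{proposition}\label{prop:uniq}
Assume (M). Then the scheme has exactly one solution, and \eqref{eq:mfg} has at most one
bounded solution. The same is true of the truncated problems.
\end{proposition}
\begin{proof}
Consider two solutions of \eqref{eq:mild}, where $f_0=f$ if $\s=0$. Then
$q_1-q_2=\cJ_\s\phi$ and $M_1-M_2=-\cJ_\s^*w$, where $\phi$ and $w$ are the differences
of $f_h[M_i]-g(q_i)$ and of $M_ig_q(q_i)$. Hence
$\la\phi,M_1-M_2\ra+\la w,q_1-q_2\ra=0$, that is,
\[
\la f_h[M_1]-f_h[M_2],M_1-M_2\ra+\la M_1,\mathcal R(q_1,q_2)\ra
+\la M_2,\mathcal R(q_2,q_1)\ra=0,
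\]
with $\mathcal R(q,q')=g(q')-g(q)-g_q(q)\cdot(q'-q)\ge0$. All three terms vanish. Where
$M_2>0$, the point $q_1$ minimizes $\mathcal R(q_2,\cdot)$, so $g_q(q_1)=g_q(q_2)$.
Therefore $M_1$ and $M_2$ solve the same linear equation, with drift $g_q(q_1)$. We
obtain $M_1=M_2$, and then $U_1=U_2$, from Proposition \ref{prop:ex} for the scheme and
from Lemma \ref{le:green}(ii) for $\s=0$.
\end{proof}

\subsection{Stability}
For a bounded pair $X=(q,m)$ with $m(t)\in\cK$, and for $h,\tau\ge0$, let
\[
\cT_\s X=\big(\cJ_\s(f[m]-g(q)),\ -\cJ_\s^*(mg_q(q))\big).
\]

\begin{proposition}\label{prop:stab}
Let $\beta\ge2$ and assume (M) and (L). For each $R$ there are $C,\tau_0>0$ with the
following property. Let $\tau\le\tau_0$, let $X_1,X_2$ be pairs as above with
$|X_i|\le R$, and set $\zeta=(X_1-\cT_\s X_1)-(X_2-\cT_\s X_2)$. Then
\[
\|X_1(t)-X_2(t)\|_\infty\le\|\zeta(t)\|_\infty+C\,(\cI\|\zeta\|_\infty)(t)
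\qquad\text{for a.e. }t .
\]
The constants can be chosen uniformly for horizons in $[T/2,T]$.
\end{proposition}
\begin{proof}
\emph{Step 1: linearization.} Let $(q_\theta,m_\theta)$, $1\le\theta\le2$, be the segment
from $X_1$ to $X_2$, and let $b=\int_1^2g_q(q_\theta)d\theta$. There is a bounded field
$A$ of symmetric nonnegative matrices such that
\[
g(q_1)-g(q_2)=b\cdot(q_1-q_2),\qquad
m_1g_q(q_1)-m_2g_q(q_2)=A(q_1-q_2)+(m_1-m_2)b .
\]
For smooth convex $g$ one takes $A=\int_1^2m_\theta\,g_{qq}(q_\theta)d\theta$. Our $g$ is
convex and locally $C^{1,1}$, so we mollify it and take a weak-$*$ limit.

There is also a linear operator $B$ on $L^2(Q)$ such that
\[
\la B\mu,\mu\ra\ge0,\qquad\|B\mu(t)\|_p\le C\|\mu(t)\|_p\quad(2\le p\le\infty),
\]
and such that $B(m_1-m_2)$ differs from $f[m_1]-f[m_2]$ by a function of $t$ alone. For
the local part we multiply by the difference quotient of $\ell$. For the nonlocal part,
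let $\Pi$ subtract the spatial mean, and take an auxiliary grid $\s'=(h',\tau')$. The map
$M\mapsto\Pi P_{h'}F[(1-\eps)M+\eps]$ is monotone and Lipschitz near the simplex
$\cK_{h'}$, within its affine hull. We mollify it, average its Jacobian along the segment
from $P_{\s'}m_1(t)$ to $P_{\s'}m_2(t)$, and let $\eps\to0$ along a subsequence.
Composing with $\Pi P_{h'}$, we obtain an operator $B'$ with
\[
\la B'\mu,\mu\ra\ge0,\qquad\|B'\mu(t)\|_\infty\le C\|\mu(t)\|_2,
\]
and $B'P_{\s'}(m_1-m_2)=\Pi P_{h'}(F[P_{\s'}m_1]-F[P_{\s'}m_2])$. A limit point of $B'$ as
$\s'\to0$, in the weak operator topology of $L^2(Q)$, satisfies the same two inequalities
and maps $m_1-m_2$ to $\Pi(F[m_1]-F[m_2])$.

Since $\cJ_\s$ annihilates functions of $t$, we conclude that $(I-\cL)(X_1-X_2)=\zeta$, where
\[
\cL(q,\mu)=\big(\cJ_\s(B\mu-b\cdot q),\ -\cJ_\s^*(Aq+\mu b)\big).
\]

\emph{Step 2: an $L^2$ estimate.} This step is a linear version of the energy argument in
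\cite[Section 3]{sw}. Here $\|\cdot\|$ is the norm of $L^2(Q)$. Let $Y=(q,\mu)\in L^2(Q)$
be arbitrary and $(I-\cL)Y=\eta=(\eta_1,\eta_2)$. By adjointness,
\[
\la B\mu-b\cdot q,\mu-\eta_2\ra+\la Aq+\mu b,q-\eta_1\ra=0 .
\]
The terms $\la\mu b,q\ra$ cancel, so $\la B\mu,\mu\ra+\la Aq,q\ra\le C\|Y\|\|\eta\|$. As
$|Aq|^2\le C\,Aq\cdot q$, we get $\|Aq\|^2\le C\|Y\|\|\eta\|$. Lemma \ref{le:green}(ii)
gives $\|\mu\|\le C(\|\eta\|+\|Aq\|)$ and $\|q\|\le C(\|\eta\|+\|\mu\|)$. By Young's
inequality,
\begin{equation}\label{eq:L2}
\|Y\|\le C\|(I-\cL)Y\| .
\end{equation}

\emph{Step 3: iteration.} By Lemma \ref{le:green}(i),
$\|\cL Y(t)\|_{\bar p}\le C(\cI\|Y\|_p)(t)$ if $2\le p\le\bar p$ and
$1/p-1/\bar p\le1/(2d)$. Fix an integer $n>\max(d,4/\alpha)$. The kernel of $\cI^n$ is
bounded, and $d$ steps lead from $p=2$ to $p=\infty$. Hence
\[
\|\cL^nY\|_{L^\infty(Q)}\le C\int_0^T\|Y(t)\|_2\,dt .
\]
Now let $Y=X_1-X_2$. Then $(I-\cL)\cL^nY=\cL^n\zeta$, and \eqref{eq:L2} yields
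\[
\|\cL^{2n}Y\|_{L^\infty(Q)}\le C\|\cL^nY\|\le C\|\cL^n\zeta\|
\le C\int_0^T\|\zeta(t)\|_\infty dt .
\]
Finally, $Y=\zeta+\sum_{j=1}^{2n-1}\cL^j\zeta+\cL^{2n}Y$. The kernels of
$\cI,\dots,\cI^{2n-1}$ and the constant kernel are bounded by a multiple of the kernel of
$\cI$. This proves the claim.
\end{proof}

\section{Convergence}\label{sec:conv}
\subsection{Convergence to weak solutions}
The first theorem assumes nothing about solutions of the continuous problem.

\begin{theorem}\label{thm:weak}
Let $\beta>1$ and assume (A1)--(A3).
\begin{itemize}
\item[(i)] Every sequence of solutions of \eqref{eq:scheme} with $\s\to0$ has a subsequence
such that, for some weak solution $(u,m)$,
\[
U\to u,\quad M\to m,\quad M\ell(M)\to m\ell(m),\quad Mg(\nabla_hU)\to m|Du|^\beta
\quad\text{in }L^1(Q),
\]
and $\nabla_hU\to\nabla_0u$ in $L^p(Q)$ for $1\le p<\beta$.
\item[(ii)] If $\beta\le2$, then also $\nabla_hU\to\nabla_0u$ in $L^\beta(Q)$, and
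\eqref{W1} holds with equality.
\item[(iii)] If $f$ is strictly monotone and $m_0>0$ a.e., the whole family converges to
the unique weak solution.
\end{itemize}
\end{theorem}
\begin{proof}
Part (iii) follows from (i) and Theorem \ref{thm:uniq}. We write
\[
\cA=\partial_\tau^*-\Delta_h,\quad G=g(\nabla_hU),\quad W=Mg_q(\nabla_hU),\quad
\Phi_\s=f_h[M]+\bar k_\tau U^N,
\]
so that $\cA U+G=\Phi_\s$.

\emph{Step 1: a priori bounds.} Comparison with the spatially constant function
$-\|u_T\|_\infty-C\cG_\s^*1$ gives $U\ge-C_0$. We test the first equation of
\eqref{eq:step} with $1$ and with $M$, and the second with $U$. Since
$g_q(q)\cdot q=\beta g(q)$, we find
\begin{equation}\label{eq:energy}
\la k_\tau,U\ra+\int_QG=\int_Q\Phi_\s,\qquad
\la M,\Phi_\s+(\beta-1)G\ra=\la k_\tau M^0,U\ra .
\end{equation}
It follows that
\[
\int_QM\ell(M)+(\beta-1)MG\le C+\|m_0\|_\infty\la k_\tau,U+C_0\ra\le C+C\int_Q\ell(M).
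\]
For every $L>0$ we have $\ell(M)\le\ell(L)+M\ell(M)/L$. Taking $L$ large, we obtain
\begin{equation}\label{eq:apriori}
\int_QM\ell(M)+(1+M)G+k_\tau|U|\le C .
\end{equation}
The same inequality shows that $\ell(M)$, and hence $\Phi_\s$, is equi-integrable. The
negative part of the $e$-component of $\nabla_hU$ is a translate of the positive part of
its $(-e)$-component. Thus $|\nabla_hU|^\beta$ is bounded by a constant times a finite sum
of translates of $G$. In particular $\nabla_hU$ is bounded in $L^\beta(Q)$.

\emph{Step 2: compactness.} Since $|W|=\beta M^{1/\beta}(MG)^{1-1/\beta}$, the field $W$ is
bounded in $L^1(Q)$. We have
\[
U=\cG_\s^*(\Phi_\s-G),\qquad M=\cG_\s(k_\tau M^0)-\cJ_\s^*W .
\]
By Lemma \ref{le:green}(iii) with $p=1$, a subsequence of $(U,\nabla_hU,M)$ converges in
$L^1(Q)$ and a.e. The limit has the form $(u,\nabla_0u,m)$, and the gradients converge in
$L^p(Q)$ for $p<\beta$. We may also assume that $M(t)\to m(t)$ in $L^1(\T^d)$ for a.e. $t$.
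By (A2), $F_h[M]+\bar k_\tau U^N\to F[m]+\bar ku_T$ in $L^1(0,T;L^\infty(\T^d))$.

H\"older's inequality and the equi-integrability of $M$ show that $W$ is equi-integrable.
By Vitali's theorem, $W\to mg_q(\nabla_0u)$ and $\Phi_\s\to\Phi:=f[m]+\bar ku_T$ in
$L^1(Q)$. We now test \eqref{eq:step} with smooth functions and pass to the limit, using
Fatou's lemma for $G$. This gives \eqref{W1} and \eqref{W2}. The integrability conditions
follow from \eqref{eq:apriori}.

\emph{Step 3: the energy identity.} For every $L>0$,
\[
-C_0\le U\le CL+\cG_\s^*(\Phi_\s-L)^+,\qquad
\la k_\tau,\cG_\s^*(\Phi_\s-L)^+\ra=\int_Q(\Phi_\s-L)^+,
\]
where we used $\cG_\s k_\tau=1$. The last integral tends to zero as $L\to\infty$, uniformly
in $\s$. Hence $k_\tau U$ is equi-integrable, and $\la k_\tau M^0,U\ra\to\la km_0,u\ra$.
Fatou's lemma, applied to $M\ell(M)$ and $MG$ in the second identity of \eqref{eq:energy},
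gives \eqref{W3} with $\le$. The opposite inequality is Lemma \ref{le:cross} with both
pairs equal to $(u,m)$. So \eqref{W3} holds, and the integrals of $M\ell(M)$ and $MG$
converge to those of their pointwise limits. Scheff\'e's lemma completes the proof of (i).

\emph{Step 4: the case $\beta\le2$.} We use an exponential test function, as in
\cite{bmp}, and a resolvent version of the regularization of Landes \cite{la}. Fix
$L\ge C_0$ and let $\hat U=\min(U,L)$, $v=\min(u,L)$. Testing with $\hat U$ and using
\eqref{eq:pos}, we get $\|\nabla_h\hat U\|^2_{L^2(Q)}\le CL$. Hence $Dv\in L^2(Q)$. For
$\lambda>0$ define
\[
V=\int_0^\infty\lambda e^{-\lambda r}S_\s(r)^*\hat U\,dr,\qquad Z=U-V .
\]
Then $|V|\le L$, $Z\ge-2L$ and $\cA V=\lambda(\hat U-V)$. Considering separately the sets
$\{U\le L\}$ and $\{U>L\}$, we see that $Z\,\cA V\ge0$.

Let $\chi(s)=1-e^{-4s}$, which is concave and has the sign of $s$. Each edge of the grid
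occurs in $\nabla_h$ with both orientations. By \eqref{eq:pos} and concavity,
\[
\la\cA U,\chi(Z)\ra\ge\la-\Delta_hZ,\chi(Z)\ra=\la(\nabla_hZ)^+,\nabla_h\chi(Z)\ra
\ge4\int_Qe^{-4Z}|(\nabla_hZ)^+|^2 .
\]
Since $\cA U=\Phi_\s-G$, this means that
\begin{equation}\label{eq:exp}
\int_QG\le\la\Phi_\s,\chi(Z)\ra+\int_Qe^{-4Z}\big(G-4|(\nabla_hZ)^+|^2\big).
\end{equation}
For $\beta\le2$ we have $G\le1+2|(\nabla_hZ)^+|^2+2|\nabla_hV|^2$. The last integrand in
\eqref{eq:exp} is therefore at most $e^{8L}(1+2|\nabla_hV|^2)$.

As $\s\to0$, the proof of Lemma \ref{le:green}(iii) shows that
$(V,\nabla_hV)\to(v_\lambda,\nabla_0v_\lambda)$ in $L^2(Q)$, where
$v_\lambda=\int_0^\infty\lambda e^{-\lambda r}S_0(r)^*v\,dr$. The semigroup $S_0^*$ is
strongly continuous on $L^2(Q)$ and commutes with $D$. Hence
$(v_\lambda,\nabla_0v_\lambda)\to(v,\nabla_0v)$ in $L^2(Q)$ as $\lambda\to\infty$. In both
limits the majorant converges in $L^1(Q)$, so Fatou's lemma applies twice in
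\eqref{eq:exp}. The iterated limit of $Z$ is $(u-L)^+\ge0$, and we obtain
\[
\limsup_{\s\to0}\int_QG\le\int_{\{u>L\}}|\Phi|+\int_Q|Du|^\beta .
\]
Let $L\to\infty$. By Scheff\'e's lemma, $G\to|Du|^\beta$ in $L^1(Q)$, which gives equality
in \eqref{W1}. By the end of Step 1, $|\nabla_hU|^\beta$ is equi-integrable, and (ii) follows.
\end{proof}

\subsection{Uniform convergence}
\begin{theorem}\label{thm:unif}
Let $\beta>1$, $u_T\in C^1(\T^d)$, $m_0\in C(\T^d)$, and assume (A1)--(A3) and (M).
\begin{itemize}
\item[(i)] If \eqref{eq:mfg} has a bounded solution $(u,m)$, then
$u,Du,m\in C(\overline Q)$, $Dm\in L^2(Q)$, and as $\s\to0$
\[
\|(U,\nabla_hU,M)-(u,\nabla_0u,m)\|_{L^\infty(Q)}+\|\nabla_hM-\nabla_0m\|_{L^2(Q)}\to0 .
\]
\item[(ii)] A bounded solution exists for every $T$ if $\ell=0$ and
$\sup_{m\in\cK}\|DF[m]\|_\infty<\infty$. For general $\ell$ and $F$, it exists if $T$ is
small enough in terms of the data.
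\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $(\nabla_hU,M)$ is uniformly bounded along a sequence $\s\to0$. By
\eqref{eq:mild} and Lemma \ref{le:green}(iii),(iv), a subsequence of $(U,\nabla_hU,M)$
converges uniformly to a continuous limit. This limit satisfies \eqref{eq:mild} with
$\s=0$, so it is a bounded solution.

The same reasoning applies to the truncated scheme, and there the uniform bound is
automatic. Indeed $f_h$ and $g_q$ are then bounded, and $g(q)=b\cdot q$ with $b$ bounded,
so Lemma \ref{le:green}(ii) applies with $p=\infty$.

(i) Truncate at a level $R$ larger than the maximum norms of $\nabla_0u$ and $m$. By
Proposition \ref{prop:uniq}, $(u,m)$ is the only bounded solution of the truncated system.
Hence the whole family of truncated discrete solutions converges uniformly to it, together
with the discrete gradients of the value functions. For small $\s$ the truncation is
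therefore inactive. These solutions then solve \eqref{eq:scheme}, and they coincide with
$(U,M)$ by Proposition \ref{prop:uniq}.

It remains to treat $\nabla_hM$. Given $a\in L^2(\T^d)$ and a field $w\in L^2(Q)$, let
$V=\cG_\s(k_\tau a-\nabla_h^*w)$. Testing its equation with $V$ and using \eqref{eq:pos},
\[
\tfrac12\la k_\tau,V^2\ra+\tfrac12\|\nabla_hV\|_{L^2(Q)}^2
\le\la k_\tau a,V\ra-\la w,\nabla_hV\ra .
\]
So the linear maps $(a,w)\mapsto\nabla_hV$ are uniformly bounded from
$L^2(\T^d)\times L^2(Q)$ to $L^2(Q)$. They converge on smooth data by Lemma
\ref{le:green}(iii),(iv), and hence strongly. Since $(M^0,Mg_q(\nabla_hU))$ converges in
$L^2$, so does $\nabla_hM$. Its limit is $\nabla_0m$.

(ii) In the first case we use the scheme with $F_h=P_hF$, which satisfies (A2). Comparing
$U$ with $U(\cdot+he)$, we get
$|U(\cdot+he)-U|\le h(\|Du_T\|_\infty+C\cG_\s^*1)$. Thus $\nabla_hU$ is bounded, and so is
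$M$ by Lemma \ref{le:green}(ii). The first paragraph gives a bounded solution.

In the second case, take a bounded solution of the system truncated at
$R=1+\|\nabla_0u_T\|_\infty+\|m_0\|_\infty$, and let
$y=\|\nabla_0u\|_{L^\infty(Q)}+\|m\|_{L^\infty(Q)}$. By \eqref{eq:mild} and Lemma
\ref{le:green}(i),(iv), $y\le R-1+CT^{\alpha/4}(1+y)$, with $C$ independent of $T\le1$. For
small $T$ this gives $y<R$, and the truncation is inactive.
\end{proof}

\begin{remark}
A $C^2$ solution is a bounded solution. The values and space derivatives of the multilinear
interpolants of $(U^n)$ and $(M^n)$ are convex combinations of neighboring nodal values and
difference quotients. Thus Theorem \ref{thm:unif}(i) implies \cite[Theorem 4.2]{cdt}, without
strict monotonicity or a positive lower bound on $m_0$.
\end{remark}

\subsection{Error estimates}
\begin{theorem}\label{thm:rate}
Let $\beta\ge2$, $u_T\in W^{3,\infty}(\T^d)$, $m_0\in W^{2,\infty}(\T^d)$, and assume
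(A1)--(A3), (M) and (L). Let $(u,m)$ be a bounded solution; one exists if $\ell=0$ or if $T$
is small. Then, for $h$ and $\tau$ small enough, $0\le n<N$ and $t\in[t_n,t_{n+1}]$,
\begin{multline*}
\|U^n-u(t)\|_\infty+\|\nabla_hU^n-\nabla_0u(t)\|_\infty+\|M^{n+1}-m(t)\|_\infty\\
\le C\big(h+\tau\,t_{n+1}^{\alpha-1}+\tau\,(T-t_n)^{\alpha-1}\big).
\end{multline*}
In particular the error is $O(h+\tau^\alpha)$ in $L^\infty(Q)$. It is $O(h+\tau)$ in
$L^1(0,T;L^\infty(\T^d))$ and on compact subsets of $Q$.
\end{theorem}
\begin{proof}
Let $q=\nabla_0u$ and $X=(q,m)$. By Theorem \ref{thm:unif}, $X$ is continuous on
$\overline Q$, and $X_\s=(\nabla_hU,M)$ is uniformly bounded for small $\s$. Set
\[
\phi=f[m]-g(q),\qquad w=mg_q(q),\qquad
\Xi_\s=\big(\cG_\s^*(\bar k_\tau\nabla_hU^N),\ \cG_\s(k_\tau M^0)\big).
\]
Then $X=\Xi_0+\cT_0X$, where $\Xi_0$ is formed with $u_T$ and $m_0$.

\emph{Step 1: regularity in space.} Let $\cT'$ be the operator $\cT_0$ with $F$ replaced by
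zero. It commutes with translations in $x$. The function $X-\cT'X=\Xi_0+(\cJ_0F[m],0)$ is
Lipschitz in $x$, uniformly in $t$. We apply Proposition \ref{prop:stab} to $\cT'$, with the
pairs $X$ and $X(\cdot+y,\cdot)$. This gives $|DX|\le C$, and so $|D\phi|+|Dw|\le C$.

\emph{Step 2: regularity in time.} We can now write
\[
q=\nabla_0u_T+\cG_0^*\phi_1,\qquad m=m_0+\cG_0\phi_2,
\]
where $\phi_1=\nabla_0(\Delta u_T+\phi)$ and $\phi_2=\Delta m_0-\nabla_0^*w$ are bounded. By
Lemma \ref{le:time}(ii), $\cG_0$ is the convolution in time with operators $E(t)$ whose norm
on $L^\infty(\T^d)$ is at most $Ct^{\alpha-1}$.

For $0<\eps<T/2$, consider the equation $X=\Xi_0+\cT_0X$ with the same $u_T$ and $m_0$, but
with horizon $T-\eps$. The restriction of $X$ and the translate $X(\cdot,\cdot+\eps)$ satisfy
it up to the respective residuals
\[
\Big(\int_{T-\eps}^TE(s-t)\phi_1(s)\,ds,\ 0\Big),\qquad
\Big(0,\ \int_0^\eps E(t+\eps-s)\phi_2(s)\,ds\Big).
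\]
These are bounded by $C\eps(T-\eps-t)^{\alpha-1}$ and $C\eps t^{\alpha-1}$. Proposition
\ref{prop:stab} and the inequality $\cI\omega_0\le C\omega_0$, both on $(0,T-\eps)$, give
\[
\|X(t+\eps)-X(t)\|_\infty\le C\eps\big(t^{\alpha-1}+(T-\eps-t)^{\alpha-1}\big).
\]
Hence $|\partial_tX|\le C\omega_0$. By (L), also $|\partial_t\phi|+|\partial_tw|\le C\omega_0$.

\emph{Step 3: the error.} By \eqref{eq:mild},
\begin{align*}
X_\s-\cT_\s X_\s&=\Xi_\s+\big(\cJ_\s(F_h[M]-F[M]),\,0\big),\\
X-\cT_\s X&=\Xi_0+\big((\cJ_0-\cJ_\s)\phi,\ -(\cJ_0^*-\cJ_\s^*)w\big).
\end{align*}
By Steps 1 and 2, Lemma \ref{le:lin} applies to $\phi$ and $w$. It also applies to the data
$u_T$, $\nabla_0u_T$ and $m_0$. Since $\eps_h\le Ch$, the two right-hand sides differ by at
most $C\cE_\s(t)$. Proposition \ref{prop:stab} and $\cI\cE_\s\le C\cE_\s$ give
$\|X_\s(t)-X(t)\|_\infty\le C\cE_\s(t)$. Finally,
\[
U-u=\cG_\s^*(\bar k_\tau U^N)-\cG_0^*(\bar ku_T)+(\cG_\s^*-\cG_0^*)\phi
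+\cG_\s^*\big(f_h[M]-g(\nabla_hU)-\phi\big),
\]
which is bounded by $C\cE_\s(t)$ by Lemmas \ref{le:lin} and \ref{le:green}(i). The bounds
extend to the closed intervals $[t_n,t_{n+1}]$ by continuity.
\end{proof}

\section{Examples}\label{sec:ex}
The following examples satisfy the hypotheses of Theorem \ref{thm:rate}. They show that its
orders cannot be improved, even at the nodes. In both, $d=1$, $\beta=2$, $\ell=0$, $F$ does
not depend on $m$, and $F_h$ is given by nodal values.

\textbf{Example 1 (time).} Let $F=1$, $u_T=0$ and $m_0=1+\frac12\cos2\pi x$. Then
\[
u=\frac{(T-t)^\alpha}{\Gamma(1+\alpha)},\qquad m=1+\tfrac12y(t)\cos2\pi x,\qquad
y(t)=E_\alpha(-\lambda t^\alpha),
\]
where $\lambda=4\pi^2$ and $E_\alpha$ is the Mittag-Leffler function. Neither $u$ nor $m$
belongs to $C^1(\overline Q)$. Up to $O(h^2)$, the nodal values of $M^n$ are
$1+\frac12Y^n\cos2\pi x$, where $Y^0=1$ and $D_\tau^\alpha Y^{n}+\lambda Y^n=0$. We have
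\[
U^{N-1}=\Gamma(2-\alpha)\tau^\alpha,\qquad Y^1=\big(1+\lambda\Gamma(2-\alpha)\tau^\alpha\big)^{-1}.
\]
Since $\Gamma(2-\alpha)<1<1/\Gamma(1+\alpha)$, both $U^{N-1}-u(t_{N-1})$ and $Y^1-y(\tau)$ have
exact order $\tau^\alpha$, as in \cite{jlz}.

For interior times, let $Y$ be the step function equal to $Y^{n+1}$ on $I_n$. Integrating
$\partial_\tau Y+\lambda Y=k_\tau$ and $\partial_0y+\lambda y=k$ over $(0,T)$ gives
$\int_0^T(\bar k+\lambda)(Y-y)\,dt=0$. Since $y'<0$, it follows that
\[
\sum_n\big(Y^{n+1}-y(t_{n+1})\big)\int_{I_n}(\bar k+\lambda)\,dt
=\sum_n\int_{I_n}(\bar k+\lambda)\big(y(t)-y(t_{n+1})\big)dt\ge c\tau .
\]
By \eqref{eq:jump} with $s=j=0$, we have $|Y-y|\le C\tau(t+\tau)^{\alpha-1}$. For a small
fixed $\delta$ and small $\tau$, the nodes within $\delta$ of $0$ or $T$ thus contribute at most
$c\tau/2$ to the left-hand side. Hence
$\max_{\delta\le t_n\le T-\delta}|Y^n-y(t_n)|\ge c'\tau$ for some $c'>0$.

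\textbf{Example 2 (space).} Let $m_0=1$, $u_T=\cos2\pi x$ and $F=-u_T''+|u_T'|^2$, so that
$u=u_T$. Taylor's formula gives $g(\nabla_hU^N)=|u_T'|^2-h|u_T'|u_T''+O(h^2)$ at the nodes.
The rescaled nodal error $Z=(U-U^N)/h$ therefore satisfies
\[
\partial_\tau^*Z-\Delta_hZ+b_\s\cdot\nabla_hZ=|u_T'|u_T''+O(h),
\]
where $b_\s\to g_q(\nabla_0u_T)$ uniformly by Theorem \ref{thm:unif}. By Lemma
\ref{le:green}(ii), $\nabla_hZ$ is bounded. If $Z\to0$ in $L^1(Q)$ along a sequence, the
left-hand side would tend to zero in the sense of distributions, which is impossible. So the
nodal error is at least $ch$ in $L^1(Q)$ for all small $\s$.

\section{Discussion}
Like the theorem of \cite{cdt}, our results are stated for power Hamiltonians on the torus.
Two questions remain in this setting. For $\beta>2$ we do not know whether every weak solution
satisfies \eqref{W1} with equality. For local couplings and long horizons we have not proved
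that a bounded solution exists. In that case Theorems \ref{thm:unif}(i) and \ref{thm:rate} are
conditional on its existence, while Theorem \ref{thm:weak} is not.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{le:time}]
(i) Since $\psi_\tau(z)=\tau^{-\alpha}\psi_1(\tau z)$, it is enough to study $\Psi=\psi_1$ on
$\Sigma=\{0\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le\pi\}$. For
$\operatorname{Re}z>0$, two summations by parts give
\[
\Psi(z)=\frac{4\sinh^2(z/2)}{\Gamma(2-\alpha)}\sum_{j\ge1}j^{1-\alpha}e^{-jz}.
\]
As in \cite{jlz}, we use the expansion of the polylogarithm \cite[25.12.12]{dlmf}: the sum
equals $\Gamma(2-\alpha)z^{\alpha-2}$ plus a function holomorphic in $|z|<2\pi$. Hence
$\varrho(z)=(\Psi(z)-z^\alpha)/z$ satisfies
\[
|\varrho(z)|\le C|z|,\qquad|\varrho'(z)|\le C\qquad\text{on }\Sigma\setminus\{0\}.
\]
Near $z=0$, the bound $\operatorname{Re}\Psi\ge c|z|^\alpha$ now follows from
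$\operatorname{Re}z^\alpha\ge\cos(\alpha\pi/2)|z|^\alpha$. On the rest of $\Sigma$ it follows
from $\operatorname{Re}\Psi\ge(a_0-a_1)\operatorname{Re}(1-e^{-z})>0$.

(ii) The first bound is $\Theta_r^\tau(t)\le e^{zt-r\psi_\tau(z)}$ with $z=1/(t+\tau)$. For the
second, let $B$ be integrable and of bounded variation on the line $\operatorname{Re}z=1/t$.
Integration by parts gives
\begin{equation}\label{eq:var}
\Big|\int_{\operatorname{Re}z=1/t}e^{tz}B(z)\,dz\Big|\le\frac Ct\operatorname{Var}B .
\end{equation}
On this line $z=1/t+iy$ satisfies $|z|\ge|y|$ and $2|z|^\alpha\ge t^{-\alpha}+|y|^\alpha$. Therefore
\begin{equation}\label{eq:int}
\int_\R\big((1+|z|)^{-2}+r|z|^{\alpha-1}\big)e^{-cr|z|^\alpha}dy\le Ce^{-crt^{-\alpha}/2}.
\end{equation}
Laplace inversion with $B=e^{-rz^\alpha}$ gives the bound on the density.

(iii) By scaling we may take $\tau=1$. If $t<-2$, both terms vanish, and if $-2\le t\le4$, the
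claim follows from (ii). Let $t>4$ and $n=\lfloor t'\rfloor$. Then
$\Theta^1_r(t')=\Theta^1_r(n)$, and $\Theta^0_r(n)-\Theta_r^0(t)$ is controlled by the density
bound. It remains to estimate
\[
\Theta_r^1(n)-\Theta_r^0(n)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/n}e^{nz}B(z)\,dz,\qquad
B(z)=\mathbf 1_\Sigma(z)\frac{e^{-r\Psi(z)}}{1-e^{-z}}-\frac{e^{-rz^\alpha}}z .
\]
On $\Sigma$ we write
\[
B(z)=\Big(\frac1{1-e^{-z}}-\frac1z\Big)e^{-r\Psi}
-r\varrho(z)\int_0^1e^{-r(s\Psi+(1-s)z^\alpha)}ds .
\]
The first factor is holomorphic near $\Sigma$, and $|\Psi'|\le C|z|^{\alpha-1}$. By (i),
\[
|B'|\le C\big(1+r|z|^{\alpha-1}+r+r^2|z|^\alpha\big)e^{-cr|z|^\alpha}\qquad\text{on }\Sigma .
\]
Since $\Sigma$ is bounded, this is at most a multiple of the integrand in \eqref{eq:int}, with
a smaller $c$. The same bound holds outside $\Sigma$ by direct differentiation. The jumps of
$B$ at $\operatorname{Im}z=\pm\pi$ are at most $Ce^{-cr}$. Thus
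$\operatorname{Var}B\le Ce^{-crn^{-\alpha}}$, and \eqref{eq:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:lin}]
For $0<\kappa<1$ we have
\begin{equation}\label{eq:weights}
\int_0^T|t-s|^{\kappa-1}\omega_\tau(s)\,ds+\int_0^T(|t-s|+\tau)^{\kappa-1}\omega_0(s)\,ds
\le C\omega_\tau(t).
\end{equation}
By symmetry it is enough to consider the first term of each weight. Where $s+\tau$,
respectively $s$, exceeds $(t+\tau)/2$, that term is at most $C(t+\tau)^{\alpha-1}$ and the
kernel is integrable. Elsewhere the kernel is at most $C(t+\tau)^{\kappa-1}$, and the term has
integral at most $C(t+\tau)^\alpha$. This proves \eqref{eq:weights}, and in particular
$\cI\omega_\tau\le C\omega_\tau$.

\emph{The error in space.} Let $a$ be a function on $\T^d$ with $\|Da\|_\infty\le1$. Taylor's
formula and $\|D^{j+1}e^{s\Delta}a\|_\infty\le Cs^{-j/2}$ give
\[
\|(\Delta_h-\Delta)e^{s\Delta}a\|_\infty\le C\vartheta(s),\qquad
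\vartheta(s)=\min(s^{-1/2},h^2s^{-3/2}).
\]
Note that $\int_0^\infty\vartheta=4h$ and $\vartheta(s)\le h/s$. Splitting at $r/2$, we get
$\int_0^r(r-s)^{-1/2}\vartheta(s)\,ds\le Chr^{-1/2}$. We combine these bounds with
\eqref{eq:grad} and Duhamel's formula
\[
(e^{r\Delta_h}-e^{r\Delta})a=\int_0^re^{(r-s)\Delta_h}(\Delta_h-\Delta)e^{s\Delta}a\,ds .
\]
Since also $\|P_ha-a\|_\infty\le Ch$ and
$\|(\nabla_h-\nabla_0)e^{r\Delta}a\|_\infty\le Chr^{-1/2}$, we obtain
\[
\|(e^{r\Delta_h}P_h-e^{r\Delta})a\|_\infty
+r^{1/2}\|(\nabla_he^{r\Delta_h}P_h-\nabla_0e^{r\Delta})a\|_\infty\le Ch .
\]
We integrate in $r$, using $e^{-r\partial_\tau}1\le Ce^{-cr}$ and
$\int_0^\infty e^{-r\partial_\tau}k_\tau\,dr=1$. This shows that, in all three functions of the
lemma, replacing $\s$ by $(0,\tau)$ and $v_h$ by $v$ causes an error at most $Ch$.

\emph{The error in time.} Let $\mathcal D=\cG_{(0,\tau)}-\cG_0$ and $0\le s<T$. We have
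$\mathbf 1_{(s+\tau,T)}\le P_\tau\mathbf 1_{(s,T)}\le\mathbf 1_{(s-\tau,T)}$. Therefore
\[
\Theta_r^\tau(t-s-2\tau)\le e^{-r\partial_\tau}P_\tau\mathbf 1_{(s,T)}(t)
\le\Theta_r^\tau(t-s+\tau),
\]
while $e^{-r\partial_0}\mathbf 1_{(s,T)}(t)=\Theta^0_r(t-s)$. We apply Lemma \ref{le:time}(iii)
and \eqref{eq:grad} and integrate in $r$. For $a\in L^\infty(\T^d)$ and $j=0,1$ this gives
\begin{equation}\label{eq:jump}
\|D^j\mathcal D(\mathbf 1_{(s,T)}a)(t)\|_\infty
\le C\tau(|t-s|+\tau)^{\alpha(1-j/2)-1}\|a\|_\infty .
\end{equation}
The case $s=j=0$ bounds $\mathcal D(\phi(0))$, $\mathcal D(\nabla_0\phi(0))$ and
$\cG_{(0,\tau)}(k_\tau v)-\cG_0(kv)=\mathcal D\Delta v$ by $C\tau\omega_\tau(t)$. Finally,
\[
\phi(t)-\phi(0)=\int_0^T\mathbf 1_{(s,T)}(t)\,\partial_t\phi(s)\,ds .
\]
By \eqref{eq:jump} and \eqref{eq:weights}, the function $\mathcal D(\phi-\phi(0))$ and its
gradient are also bounded by $C\tau\omega_\tau(t)$.
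\end{proof}

\end{document}
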